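\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Selective Boosting: A Sharp Criterion for Tree Boosting\\ to Minimize Every Lipschitz Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosting is often applied to losses that are neither convex nor smooth. We determine when it minimizes them, for stagewise boosting on $\R^d$ with near-optimal axis-parallel trees that have at most $J$ leaves and unrestricted leaf values. Call a tree admissible at iteration $t$ if it lowers the risk by at least $\eta_t$ times its mean absolute value, where $\eta_t\in[0,1)$ decreases to zero. This is the second ratio test of TRBoost. We prove that adding a near-best admissible tree in each iteration drives the risk to its global minimum, for every nonnegative Lipschitz loss and every distribution with finite initial risk, if and only if $J\ge 2d+1$ and either $d=1$ or
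\[
\sum_{t\ge2}\frac{\eta_t}{t\log t}=\infty .
\]
Without the test, boosting with exactly optimal trees of any fixed size can retain almost all of its initial absolute error forever, on a noiseless problem in the plane. For $d\ge2$ and $J\ge2d+1$, the same series decides whether an early-stopped version with growing trust radius is universally consistent. It also decides whether a version with quadratic models approaches second-order stationarity, along a subsequence, on every smooth problem.
\end{abstract}

\section{Introduction}

Gradient Boosting Machines (GBMs) \citep{friedman2001,mason1999} build a predictor by adding one small tree at a time. They accept almost any loss as input, and practitioners use this freedom for the absolute error (MAE) and for robust non-convex losses. The theory is narrower. Proofs that boosting reaches the smallest possible risk rely on convexity, on a related shape condition, or on a weak learning assumption.

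\citet{luo2022} proposed TRBoost as a \emph{generic} GBM. Its trust region makes each step well defined whatever the sign of the Hessian. Their convergence analysis, however, concerns three convex losses. This leaves open whether any such machine is generic in the stronger sense that it minimizes whichever loss it is given.

Local minima are not the only obstacle. The first $t$ trees cut $\R^d$ into as many as order $t^d$ cells. If the error is spread evenly over these cells, one more tree may be able to repair only a fraction of order $t^{-d}$ of it. For $d\ge2$ these fractions are summable. A greedy algorithm can therefore be kept busy forever by slightly better trees, each of which chops the error more finely.

This paper shows that this failure really occurs, and that TRBoost already contains the remedy. Because the usual trust-region ratio is uninformative for the squared loss, Luo et al.\ introduced a second ratio: the decrease of the loss divided by the mean absolute value of the new learner. A lower bound on this ratio makes the algorithm pay for every rearrangement of its predictions. We find exactly how large the bound must be.

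Our contributions are the following.
\begin{itemize}
\item We characterize the tree sizes and the vanishing monotone thresholds for which boosting with near-best admissible trees reaches the Bayes risk for every Lipschitz loss (Theorem~\ref{thm.main}). No convexity, smoothness or weak learning assumption is made. For $d\ge2$, the criterion also characterizes universal consistency under early stopping (Theorem~\ref{thm.sample}).
\item When the thresholds are too small, and in particular when there is no test, we construct a noiseless singular distribution in the plane on which exactly greedy boosting without shrinkage removes an arbitrarily small part of the risk. This holds for MAE and for Tukey's biweight loss (Theorem~\ref{thm.fail}).
\item For smooth losses and quadratic trust-region models, the same criterion decides whether the gradient and the negative curvature vanish along a subsequence (Theorem~\ref{thm.smooth}). The classical ratio test cannot replace it: in our counterexample the model predicts every decrease exactly.
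\end{itemize}

\section{Backgrounds}

\subsection{Gradient Boosting and Related Work}

Let $(X,Y)$ have distribution $P$ on $\R^d\times\mathcal Y$, where $\mathcal Y\subseteq\R$ is a Borel set. For a measurable loss $l$, the risk and the Bayes risk are
\[
\cL(F)=\E\,l(Y,F(X)),\qquad \cL^*=\inf_{F\text{ measurable}}\cL(F).
\]
We write $\|f\|=\E|f(X)|$. Training on a data set is the case where $P$ is an empirical distribution. Boosting starts from $F_0=0$ and sets $F_t=F_{t-1}+f_t$. In Friedman's greedy stagewise scheme, $f_t$ minimizes $\cL(F_{t-1}+f)$ over the base class. Gradient and Newton boosting approximate this choice.

For convex losses, convergence and consistency have been studied by \citet{zhang2005}, \citet{bickel2006}, \citet{bartlett2007} and \citet{biau2017}. Recent analyses of regularized Newton boosting \citep{zozoulenko2026} and of trust-region boosting \citep{chowdhary2026} also assume convexity, together with an edge or subspace condition on the learners. \citet{grubb2011} showed that fitting subgradients can fail for a nonsmooth convex loss, and repaired it under an edge assumption; see also \citet{fouillen2018}.

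Less is known without convexity. \citet{mason1999} show that the inner product of the gradient with the chosen learner tends to zero. \citet{li2015} study consistency for non-convex margin losses whose conditional risks have a single critical point. \citet{nock2024} allow nearly arbitrary losses, and bound the training loss under weak learning and weight regularity assumptions along the run. Methods that overwrite the predictor on a region handle arbitrary bounded losses \citep{tosh2022,globus2022}, but they produce decision lists. To our knowledge, no earlier consistency theorem for additive boosting with trees of fixed size covers all Lipschitz losses.

Our convergence proof borrows two ideas. Charging each step for its length comes from the variational principle of \citet{ekeland1974}. Finding a long period in which little changes, and then using the coarse structure from its beginning, comes from the strong regularity lemma of \citet{alon2000}. A series criterion of a different kind governs weak greedy algorithms in Hilbert space \citep{livshits2001}.

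\subsection{Trust-region Method}

A trust-region method optimizes a model of the objective within a radius, and compares the actual decrease with the predicted one \citep{nocedal1999}. In iteration $t$ of boosting these are
\begin{align*}
D_t(f)&=\cL(F_{t-1})-\cL(F_{t-1}+f),\\
Q_t(f)&=-\E\big[l'(Y,F_{t-1}(X))f(X)+\tfrac12 l''(Y,F_{t-1}(X))f(X)^2\big],
\end{align*}
where primes denote derivatives in the prediction. The two ratios of \citet{luo2022} are
\[
\rho_1=\frac{D_t(f)}{Q_t(f)},\qquad \rho_2=\frac{D_t(f)}{\|f\|}.
\]
The first is classical. The second needs no derivatives, and it is the subject of this paper.

\section{Selective Boosting}

We first give the algorithm that evaluates the loss itself, and then the version with quadratic models.

\subsection{General Formulation}

\textbf{Objective.} A \emph{problem} is a pair $(l,P)$ such that $l\ge0$, $\cL(0)<\infty$, and
$|l(y,u)-l(y,v)|\le\Lambda|u-v|$ for some $\Lambda\ge1$ and all $y,u,v$.

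\medskip\noindent\textbf{Trees.} A \emph{box} is a set $\R^d\cap\prod_i(a_i,b_i]$ with $-\infty\le a_i<b_i\le\infty$. A \emph{cut} divides a box into two boxes according to whether $x_i\le\theta$. The class $\cT_J$ consists of the functions that are constant on the leaves obtained from $\R^d$ by at most $J-1$ successive cuts. For any box $S$ and any $c\in\R$, we have $c\one_S\in\cT_{2d+1}$. Finitely many axis-parallel hyperplanes divide $\R^d$ into a \emph{grid} of boxes, and a \emph{grid function} is constant on each cell of some grid.

\medskip\noindent\textbf{Acceptance Strategy.} A tree may be added in iteration $t$ only if $D_t(f)\ge\eta_t\|f\|$. Except in Corollary~\ref{cor.const}, the thresholds satisfy the following.

\begin{assumption}\label{assu.eta}
$1>\eta_1\ge\eta_2\ge\dots\ge0$ and $\eta_t\to0$.
\end{assumption}

\noindent\textbf{Algorithm.} Algorithm~\ref{alg.exact} adds a tree whose decrease is within a factor $\tau$ of the best admissible one. A \emph{run} is any sequence of choices that the algorithm allows. The zero tree is always admissible, so runs exist whenever $\tau<1$. A run for $\tau=1$ is a run for every $\tau$. Greedy stagewise boosting is the case $\eta_t=0$, $r_t=\infty$, $\tau=1$.

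\begin{algorithm}[ht]
\caption{Selective boosting}\label{alg.exact}
\begin{algorithmic}[1]
\State Given $J$, thresholds $\eta_t$, radii $r_t\in[1,\infty]$ and $\tau\in(0,1]$; set $F_0=0$;
\For{$t=1,2,\dots$}
\State $\cA_t=\{f\in\cT_J:\ \sup|f|\le r_t,\ D_t(f)\ge\eta_t\|f\|\}$;
\State Choose $f_t\in\cA_t$ with $D_t(f_t)\ge\tau\sup_{\cA_t}D_t$;
\State $F_t=F_{t-1}+f_t$;
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Selective Boosting with Quadratic Models}

\textbf{Smooth Problems.} A problem is \emph{smooth} if $l(y,\cdot)$ is $C^3$, the derivatives $l',l'',l'''$ are bounded in absolute value by $\Lambda$, and $l',l''$ are $\Lambda$-Lipschitz in $y\in\mathcal Y$. The logistic, sigmoid, Cauchy and Welsch losses are examples. A local model cannot see distant minima, so the aim is now stationarity. With $z^\pm=\max(\pm z,0)$, we measure it by
\[
\cS(F)=\E\,\big|\E[l'(Y,F(X))\mid X]\big|+\E\,\big(\E[l''(Y,F(X))\mid X]\big)^- .
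\]
The two terms are the size of the gradient and of the negative curvature.

\begin{algorithm}[ht]
\caption{Selective trust-region boosting}\label{alg.model}
\begin{algorithmic}[1]
\State Given $J$, thresholds $\eta_t$ and $\tau\in(0,1]$; set $F_0=0$, $r_1=1$;
\For{$t=1,2,\dots$}
\State $\cA_t=\{f\in\cT_J:\ \sup|f|\le r_t,\ Q_t(f)\ge\eta_t\|f\|\}$;
\State Choose $f_t\in\cA_t$ with $Q_t(f_t)\ge\tau\sup_{\cA_t}Q_t$;
\If{$D_t(f_t)\ge Q_t(f_t)/2$}
\State $F_t=F_{t-1}+f_t$, $r_{t+1}=r_t$;
\Else
\State $F_t=F_{t-1}$, $r_{t+1}=r_t/2$;
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Comparison with TRBoost.} Algorithm~\ref{alg.model} keeps the box-constrained quadratic subproblem of TRBoost and its non-increasing radius. The main differences are these.
\begin{enumerate}[(1)]
\item \textbf{Radius}: we impose the constraint directly, whereas TRBoost implements it by damping the Hessian.
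\item \textbf{Test}: the threshold restricts the search for a tree, whereas TRBoost applies it after the tree has been fitted.
\item \textbf{Search}: we require a tree that is optimal up to the factor $\tau$. The convergence proofs compare it only with trees of the form $c\one_S$. Top-down splitting does not guarantee even this weaker property.
\end{enumerate}

\section{Theoretical Analysis}

We state the four theorems first. The proofs follow, with auxiliary results in Appendix~\ref{appd}. The central condition is
\begin{equation}\label{e.star}
\sum_{t\ge2}\frac{\eta_t}{t\log t}=\infty. \tag{$\star$}
\end{equation}
It holds if $\eta_t\sim1/\log\log t$, and it fails if $\eta_t\sim1/(\log\log t)^{1+\epsilon}$ with $\epsilon>0$.

\begin{theorem}[Global convergence]\label{thm.main}
Fix $d$, $J$, $\tau$ and $(\eta_t)$, and let $r_t=\infty$. Every run of Algorithm~\ref{alg.exact} on every problem satisfies $\cL(F_t)\to\cL^*$ if and only if $J\ge2d+1$ and either $d=1$ or \eqref{e.star} holds.
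\end{theorem}

The failure occurs for standard losses. Consider $l(y,u)=\varphi(y-u)$, where $\varphi$ is even and Lipschitz, and
\begin{equation}\label{e.phi}
\varphi(0)=0,\quad\varphi(1)=1,\quad\varphi(c)>0\ \ (c\ne0),\quad \varphi(c)+\varphi(1-c)\ge1\ \ (c\in\R).
\end{equation}
Examples are MAE, the truncated loss $\min(|c|,1)$, and Tukey's biweight $1-((1-4c^2)^+)^3$.

\begin{theorem}[Failure]\label{thm.fail}
Let $d\ge2$, $J\ge5$ and $\tau=1$, and suppose that \eqref{e.star} fails. For every $\epsilon\in(0,1)$ there is a distribution with bounded support, in which $Y\in\{-1,0,1\}$ is a function of $X$, with the following property. For every loss satisfying \eqref{e.phi} and all radii $r_t\ge1$, Algorithm~\ref{alg.exact} has a run, and every run satisfies
\[
\cL(F_t)\ge(1-\epsilon)\cL(F_0)>0=\cL^*\qquad\text{for all }t.
\]
\end{theorem}

\begin{theorem}[Universal consistency]\label{thm.sample}
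Let $d\ge2$, $J\ge2d+1$, $r_t=t$ and $\tau=1$. Let $T_n\to\infty$ with $T_n\le n^{1/6}$. Let $\hat F_n$ be the output of $T_n$ iterations of Algorithm~\ref{alg.exact}, with measurable choices, on the empirical distribution of $n$ independent observations from $P$. Then $\cL(\hat F_n)\to\cL^*$ in probability for every problem if and only if \eqref{e.star} holds. Sufficiency holds for every $\tau$, and necessity holds already for MAE.
\end{theorem}

\begin{theorem}[Stationarity]\label{thm.smooth}
Let $d\ge2$ and $J\ge2d+1$, and fix $\tau$. Every run of Algorithm~\ref{alg.model} on every smooth problem satisfies $\liminf_t\cS(F_t)=0$ if and only if \eqref{e.star} holds.
\end{theorem}

\subsection{Convergence analysis}\label{s.conv}

Let $J\ge2d+1$ and consider a run of Algorithm~\ref{alg.exact}. Write $L_t=\cL(F_t)$, $\delta_t=L_{t-1}-L_t\ge0$ and $L_\infty=\lim L_t$. Summing the test over the iterations $s+1,\dots,t$ gives
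\begin{equation}\label{e.length}
\eta_t\|F_t-F_s\|\le L_s-L_t\qquad(s\le t).
\end{equation}

By Lemma~\ref{l.approx}(a), it suffices to compare $L_\infty$ with $\cL(G)$ for a grid function $G$. Suppose that $G$ uses $K$ hyperplanes, and put $B=\sup|G|$. Then $G-F_s=\sum_Sc_S\one_S$, where $S$ ranges over at most $N_s=(K+1+sJ)^d$ disjoint boxes.

Take $t\ge s\ge1$ with $\sup|G-F_s|\le r_{t+1}$. In iteration $t+1$, each tree $c_S\one_S$ either passes the test or fails it. If it passes, its decrease is at most $\delta_{t+1}/\tau$. If it fails, its decrease is at most $\eta_t\|c_S\one_S\|$. The boxes are disjoint, so these decreases add up to $L_t-\cL(F_t+G-F_s)$. The Lipschitz condition then gives
\begin{equation}\label{e.key}
L_t-\cL(G)\le \frac{N_s\,\delta_{t+1}}{\tau}+\eta_t\|G-F_s\|+\Lambda\|F_t-F_s\| .
\end{equation}

\subsubsection{One-feature case}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm.main} for $d=1$]
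Take $s=t$ in \eqref{e.key}. Since $N_t=O(t)$ and $\sum_t\delta_t<\infty$, we have $\liminf N_t\delta_{t+1}=0$. For fixed $q$, inequality \eqref{e.length} gives
\[
\eta_t\|G-F_t\|\le\eta_t\|G-F_q\|+L_q-L_t\longrightarrow L_q-L_\infty .
\]
Hence $L_\infty-\cL(G)\le L_q-L_\infty$. Now let $q\to\infty$.
\end{proof}

\subsubsection{Several-feature case}

For $d\ge2$ the choice $s=t$ is useless, because $\sum_t1/N_t<\infty$. We take $t$ much larger than $s$, and use the test to show that $F_t$ is still close to $F_s$.

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm.main} for $d\ge2$]
We allow both $r_t=\infty$ and $r_t=t$. In either case $\sup|G-F_s|\le r_{t+1}$ when $s\ge B+2$ and $t\ge s^3$. Under \eqref{e.star} all thresholds are positive. For such $s,t$ and for $1\le q\le s$, inequalities \eqref{e.length} and \eqref{e.key} give, with $\lambda=\cL(G)$,
\begin{equation}\label{e.scalar}
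L_t-\lambda\le\frac{N_s(L_t-L_{t+1})}{\tau}+\eta_t\Big(B+\frac{L_0}{\eta_q}\Big)+(L_q-L_s)+\Lambda\,\frac{L_s-L_t}{\eta_t}.
\end{equation}

We show that any non-increasing sequence $L_t\ge0$ satisfying \eqref{e.scalar} has $L_\infty\le\lambda$. Let $s_j=2^{(d+2)^j}$. By Lemma~\ref{l.quiet}, there is a subsequence of indices $j$ along which
\[
(L_{s_j}-L_{s_{j+1}})/\eta_{s_{j+1}}\to0 .
\]
Put $s=s_j$, and choose $t\in[s_{j+1}/2,\,s_{j+1})$ with $L_t-L_{t+1}\le2L_0/s^{d+2}$. Note that $t\ge s^3$. Fix $q$ and let $j\to\infty$ along the subsequence. The first term on the right of \eqref{e.scalar} is $O(s^{-2})$, and the second and fourth terms tend to zero. Thus $L_\infty-\lambda\le L_q-L_\infty$. Letting $q\to\infty$ finishes the proof.
\end{proof}

TRBoost uses a constant threshold. In that case the limit is an Ekeland point of the risk.

\begin{corollary}\label{cor.const}
Let $J\ge2d+1$, $r_t=\infty$ and $\eta_t=\eta>0$. On every problem, every run of Algorithm~\ref{alg.exact} converges in $L^1$, and its limit satisfies $\cL(F_\infty)\le\cL(G)+\eta\|G-F_\infty\|$ for all $G\in L^1$. In particular, $\cL(F_\infty)=0$ for MAE when $Y$ is a function of $X$ and $\eta<1$.
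\end{corollary}

\begin{proof}
By \eqref{e.length}, $(F_t)$ is a Cauchy sequence. Let $t\to\infty$ and then $s\to\infty$ in \eqref{e.key}, and use the density of grid functions in $L^1$. For the last claim take $G(X)=Y$, which gives $\cL(F_\infty)\le\eta\cL(F_\infty)$.
\end{proof}

\subsection{Necessity of the criterion}\label{s.counter}

\subsubsection{Small trees}

Let $J\le2d$. Put equal masses at the origin, with label $1$, and at the $2d$ unit points of the coordinate axes, with label $0$. The leaf containing the origin has at most $2d-1$ faces, so it contains one of the other points. Since $|1-c|+|c|\ge1$, no tree lowers the MAE. Thus $F_t=0$ is a run, and $\cL(0)>0=\cL^*$.

It remains to prove Theorem~\ref{thm.fail}, which completes the proof of Theorem~\ref{thm.main}.

\subsubsection{Small thresholds}

Assume that \eqref{e.star} fails, and put $m=J-3\ge2$. We work in the $(x_1,x_2)$-plane and set any other coordinates to zero. Almost all the mass lies on a \emph{core}, where the errors form a checkerboard. Light atoms around the core force each tree to flip one thin strip of it. The flips refine the checkerboard without changing its loss.

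\medskip\noindent\textbf{The core.} Let $C\subset[0,1]$ be the middle-thirds Cantor set and $\nu$ its natural probability measure. Its $2^k$ intervals of level $k$ have length $3^{-k}$ and mass $2^{-k}$. Let $e_k$ take the values $+1,-1,+1,\dots$ on these intervals, from left to right. Then
\begin{equation}\label{e.disc}
\int e_k\,d\nu=0,\qquad\Big|\int_Ae_k\,d\nu\Big|\le2^{-k}\quad\text{for every interval }A .
\end{equation}
For a large integer $k$, let $k_j=\lceil k(3/2)^{j+1}\rceil$ for $j\ge-1$. Put $U_0=e_{k_{-1}}$ and $V_0=e_{k_0}$. The core is $C\times C$, with measure $\nu\otimes\nu$ and label $Y=(U_0(x_1)+V_0(x_2))/2$.

\medskip\noindent\textbf{Phases.} Divide the iterations into consecutive phases $j=1,2,\dots$, where phase $j$ has $2^{k_j-1}$ iterations. We describe the odd phases. In the even phases, the roles of $(x_1,U)$ and $(x_2,V)$ are exchanged.

During an odd phase $j$, $V_t=e_{k_{j-1}}$ is fixed, while $U_t$ changes from $e_{k_{j-2}}$ to $e_{k_j}$. These two functions differ on exactly $2^{k_j-1}$ intervals of level $k_j$. Assign these intervals, from left to right, to the iterations of the phase. If iteration $t$ receives the interval $I_t$, let $\sigma_t$ be the value of $e_{k_{j-2}}$ on it, and set $U_t=U_{t-1}-2\sigma_t\one_{I_t}$. The \emph{strip} of iteration $t$ is $(I_t\cap C)\times C$.

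\medskip\noindent\textbf{Frames.} Each iteration has a \emph{frame}, made of $m+2=J-1$ closed intervals of positive length, called \emph{windows}. Write $I_t=[a,b]$ and $h=3^{-k_j}$.
\begin{itemize}
\item The two \emph{side windows} lie on the $x_1$-axis. They are $[a-h/3,\,a-h/4]$ and $[b+h/4,\,b+h/3]$. Between them lies $\tilde I_t=[a-h/4,\,b+h/4]$.
\item The $m$ \emph{end windows} $W_{t,1}<\dots<W_{t,m}$ lie on the $x_2$-axis and are disjoint. We take $W_{t,2}\subset(3-\frac1t,\,3-\frac1{t+1})$ and $W_{t,1}=-W_{t,2}$, and place the others inside $(3+\frac1{t+1},\,3+\frac1t)$.
\end{itemize}
The \emph{pieces} of the frame are the rectangles $\tilde I_t\times[\max W_{t,2i-1},\,\min W_{t,2i}]$ for $1\le i\le m/2$, together with $\tilde I_t\times[\max W_{t,m},\infty)$ if $m$ is odd. The first piece contains the strip.

A side window times an end window is a small rectangle, and there are $2m$ such rectangles. Exactly one vertex of each lies in a piece. We call this vertex a \emph{bait} and give it label $\sigma_t$. The other three vertices are its \emph{guards} and have label $0$. All four are atoms of mass
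\[
w_t=2^{-k_j}\xi_t,\qquad\text{where}\quad \xi_t=\frac{\eta_t}{1-\eta_1}+t^{-1/20}.
\]
Then $\kappa_t:=w_t-w_{t+1}$ lies in $(0,w_t)$, and $w_s\le w_t/2$ if $s$ is in a later phase than $t$.

Let $\Omega$ consist of the core and all the atoms, and let $\mu$ be the resulting measure. By Lemma~\ref{l.frames}, the total mass of the atoms tends to zero as $k\to\infty$. The distribution of $X$ is $\mu/\mu(\Omega)$. Rescaling the measure does not affect either algorithm, so we compute with $\mu$.

\medskip\noindent\textbf{The intended run.} Let $f_t^\circ$ equal $\sigma_t$ on the pieces of frame $t$ and $0$ elsewhere. On $\Omega$ it agrees with a tree in $\cT_J$, which has one cut in each window. Let $F_t^\circ=f_1^\circ+\dots+f_t^\circ$. By Lemma~\ref{l.frames}(b),
\begin{equation}\label{e.res}
Y-F^\circ_{t-1}=
\begin{cases}
(U_{t-1}(x_1)+V_{t-1}(x_2))/2&\text{on the core},\\
\sigma_s&\text{at the baits of each frame }s\ge t,\\
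0&\text{at all other atoms.}
\end{cases}
\end{equation}
Also $\|f_t^\circ\|=2mw_t+2^{-k_j}$ and $\eta_t2^{-k_j}\le(1-\eta_1)w_t$. Therefore
\begin{equation}\label{e.slack}
2mw_t-\eta_t\|f_t^\circ\|\ge(1-\eta_1)w_t .
\end{equation}

For a box $S$, let $\alpha_t(S)$ be the mass in $S$ of the baits of frames $s\ge t$, minus the mass in $S$ of all other atoms. Let
\[
\beta_t(S)=\int_SU_{t-1}(x_1)V_{t-1}(x_2)\,d(\nu\otimes\nu).
\]
Call a tree \emph{aligned} at time $t$ if each piece of frame $t$ coincides on $\Omega$ with a leaf, $\beta_t$ vanishes on all leaves, and $\alpha_t\le-w_t$ on the leaves that are not pieces. On the pieces $\alpha_t\ge 2w_t$, and these values add up to $2mw_t$. Lemma~\ref{l.force} shows that, for large $k$, every tree in $\cT_J$ that is not aligned satisfies
\begin{equation}\label{e.force}
\sum_{\text{leaves }S}\big(\alpha_t(S)^++3|\beta_t(S)|\big)\le2mw_t-\kappa_t .
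\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm.fail}]
We prove slightly more, for later use. Let $\tilde\mu$ be a finite measure on $\Omega$. Put $E_t=\{x\in\Omega:Y\ne F_{t-1}^\circ\}$ and $\chi_t(S)=\tilde\mu(S\cap E_t)-\tilde\mu(S\setminus E_t)$. Assume that, for all boxes $S$,
\begin{equation}\label{e.close}
|\chi_t(S)-\alpha_t(S)-\beta_t(S)|\le\zeta_t,\qquad|\tilde\mu(S)-\mu(S)|\le\zeta_t,\qquad\zeta_t:=\frac{(1-\eta_1)\kappa_t}{3J}.
\end{equation}
For $\tilde\mu=\mu$ both differences vanish, by \eqref{e.res}. We claim that if the algorithm is run on $\tilde\mu$ and $F_{t-1}=F_{t-1}^\circ$ on $\Omega$, then the optimal admissible trees are those equal to $f_t^\circ$ on $\Omega$.

Suppose that $c$ is added on a leaf $S$. By \eqref{e.phi}, a point with residual $\pm1$ gains at most $\min(\varphi(c),1)$, and a point with residual $0$ loses $\varphi(c)$. Hence
\begin{equation}\label{e.leaf}
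D_t(c\one_S)\le\min(\varphi(c),1)\,\chi_t(S)\le\chi_t(S)^+ .
\end{equation}
On a piece, every nonzero residual equals $\sigma_t$. Since $\varphi(c)\ge1-\varphi(\sigma_t-c)$, a piece $S$ satisfies
\begin{equation}\label{e.piece}
D_t(c\one_S)\le\big(1-\varphi(\sigma_t-c)\big)\chi_t(S),\qquad D_t(\sigma_t\one_S)=\chi_t(S).
\end{equation}

As $\beta_t$ vanishes on the pieces, $D_t(f_t^\circ)\ge2mw_t-J\zeta_t$. By \eqref{e.slack} and \eqref{e.close}, $f_t^\circ$ is admissible. By \eqref{e.force} and \eqref{e.leaf}, a tree that is not aligned has decrease at most $2mw_t-\kappa_t+J\zeta_t$, which is strictly smaller. For an aligned tree, $\chi_t$ is positive on the pieces and negative on the other leaves. By \eqref{e.leaf} and \eqref{e.piece}, its unique best leaf values are $\sigma_t$ on the pieces and $0$ elsewhere. This proves the claim.

By induction, runs on $\mu$ exist, and all of them satisfy $F_t=F_t^\circ$ on $\Omega$. At every time, one of $U_t,V_t$ has mean zero. So the residual is $\pm1$ on exactly half of the core, and the core always contributes $1/2$ to the risk. The atoms contribute at most their total mass to the initial risk. Taking $k$ large proves the theorem.
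\end{proof}

\subsection{Finite samples}

\begin{proof}[Proof of Theorem~\ref{thm.sample}]
Write $P_n$ for the empirical distribution and $\cL_n$ for its risk. Optimal admissible trees exist, because a sample has finitely many partitions and the admissible leaf values form a compact set.

\emph{Sufficiency.} Assume \eqref{e.star} and fix a grid function $G$. Almost surely $\cL_n(0)\to\cL(0)$ and $\cL_n(G)\to\cL(G)$. On this event, suppose that $\cL_n(\hat F_n)\ge\cL(G)+\epsilon$ for some $\epsilon>0$ and infinitely many $n$.

Let $L_t^{(n)}$ be the empirical risk after $t$ iterations. Since $T_n\to\infty$, a diagonal argument gives a subsequence of these $n$ along which $L_t^{(n)}$ converges for every $t$, say to $L_t$. Then $L_t$ is non-increasing and $L_t\ge\cL(G)+\epsilon$. The numbers $L_t^{(n)}$ satisfy \eqref{e.scalar} with $\lambda=\cL_n(G)$, and the constants there do not depend on $n$. So $L_t$ satisfies \eqref{e.scalar} with $\lambda=\cL(G)$. Section~\ref{s.conv} showed that this forces $L_\infty\le\cL(G)$, a contradiction. Applying this to a minimizing sequence of grid functions gives $\limsup_n\cL_n(\hat F_n)\le\cL^*$ almost surely.

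The function $\hat F_n$ is a linear combination of indicators of boxes, with coefficients of total absolute value at most $JT_n^2\le Jn^{1/3}$. By Theorem~\ref{thm.rad} and the law of large numbers for $\cL_n(0)$, we get $\cL(\hat F_n)-\cL_n(\hat F_n)\to0$ in probability. This proves consistency.

\emph{Necessity.} If \eqref{e.star} fails, take MAE and the distribution of Section~\ref{s.counter}. Let $\tilde\mu$ be $\mu(\Omega)$ times the empirical distribution of the inputs. Apply Theorem~\ref{thm.vc} to the fixed sets $E_t$ and their complements, for $t\le T_n$. With probability tending to one, all the differences in \eqref{e.close} are $O(\sqrt{\log n/n})$.

By Lemma~\ref{l.frames}(e), $\zeta_t$ is at least a constant times $n^{-51/120}$ for $t\le T_n$. Since $51/120<1/2$, condition \eqref{e.close} holds for all $t\le T_n$ with probability tending to one. On this event $\hat F_n=F_{T_n}^\circ$ on $\Omega$, so $\cL(\hat F_n)\ge(1-\epsilon)\cL(0)$.
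\end{proof}

\subsection{Quadratic models and the Hessian}

\subsubsection{Convergence with the test}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm.smooth}]
Define $L_t$ and $\delta_t$ as before. An accepted step has $\delta_t\ge Q_t(f_t)/2\ge\eta_t\|f_t\|/2$. Hence $\eta_t\|F_t-F_s\|\le2(L_s-L_t)$ for $s\le t$.

Taylor's theorem gives $|D_t(f_t)-Q_t(f_t)|\le\Lambda r_t^2\|f_t\|/6$, so the step is accepted whenever $r_t^2\le3\eta_t/\Lambda$. It follows that
\[
r_{t+1}\ge c_t:=\sqrt{\eta_t/(2\Lambda)},
\]
and that at most $\log_2(1/c_t)$ of the first $t$ steps are rejected.

For a box $S$, put $g_t(S)=\E[\one_S(X)\,l'(Y,F_t(X))]$ and $h_t(S)=\E[\one_S(X)\,l''(Y,F_t(X))]$. Suppose that step $t+1$ is accepted. Each of the trees $\pm c_t\one_S$ passes or fails the test, so
\[
c_t|g_t(S)|-\tfrac12c_t^2\,h_t(S)\le2\delta_{t+1}/\tau+\eta_tc_tP(X\in S).
\]
This bounds $h_t(S)^-$ directly. It also bounds $|g_t(S)|$, because $h_t(S)\le\Lambda P(X\in S)$. Summing over a grid with at most $N$ cells gives
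\[
\sum_S\big(|g_t(S)|+h_t(S)^-\big)\le A\Big(\frac{N\delta_{t+1}}{\eta_t}+\sqrt{\eta_t}\Big),
\]
where $A$ depends only on $\Lambda$ and $\tau$. Replacing $t$ by $s$ changes the left side by at most $2\Lambda\|F_t-F_s\|$.

Fix $\epsilon>0$, and let the grid of Lemma~\ref{l.approx}(b) have $K$ hyperplanes. Refine it by the cuts of $F_s$, so that it has at most $N_s$ cells. For $t\ge s$ with step $t+1$ accepted, we obtain
\begin{equation}\label{e.stat}
\cS(F_s)\le\epsilon+A\Big(\frac{N_s\delta_{t+1}}{\eta_t}+\sqrt{\eta_t}\Big)+4\Lambda\,\frac{L_s-L_t}{\eta_t}.
\end{equation}

Take $s=s_j$ along the subsequence of Lemma~\ref{l.quiet}. For large $j$ in this subsequence, $\eta_{s_{j+1}}\ge j^{-2}$, so only $O(\log j)$ of the first $s_{j+1}$ steps are rejected. Hence some $t\in[s_j,s_{j+1})$ has step $t+1$ accepted and $\delta_{t+1}\le2L_0/s_{j+1}$. For this $t$ we have $N_s\delta_{t+1}/\eta_t=O(j^2s_j^{-2})$. All terms on the right of \eqref{e.stat} other than $\epsilon$ therefore tend to zero. Since $\epsilon$ is arbitrary, $\liminf_s\cS(F_s)=0$.
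\end{proof}

\subsubsection{Failure with exact Hessians}

\begin{proof}[Proof of necessity in Theorem~\ref{thm.smooth}]
Let $l(y,u)=\psi(y-u)$, where
\[
\psi(z)=\tfrac12-a\cos\pi z-b\cos3\pi z,\qquad a+b=\tfrac12,\qquad a+9b=2/\pi^2 .
\]
The function $\psi$ is even, $\psi(z\pm1)=1-\psi(z)$, and
\[
\psi(0)=\psi'(0)=0,\qquad\psi''(0)=2,\qquad\psi''(\tfrac12)=0,\qquad p:=\psi'(\tfrac12)=\pi(a-3b)\in(2,3).
\]
Since $b<0$ and $|\sin3\theta|\le3|\sin\theta|$, we have $\psi'(z)\ge\pi(a+9b)\sin\pi z\ge0$ on $[0,1]$. Hence $0\le\psi\le1$, and the loss gives a smooth problem.

Use the distribution of Section~\ref{s.counter}, with $1/2$ added to the labels on the core, and take $\tau=1$. Suppose that $r_t=1$ and $F_{t-1}\equiv F_{t-1}^\circ\pmod2$ on $\Omega$. By \eqref{e.res}, on the core $l'=p\,U_{t-1}V_{t-1}$ and $l''=0$. At the atoms $l'=0$. Also $l''=-2$ at the baits of frames $s\ge t$, and $l''=2$ at the other atoms. Hence, for $|c|\le1$,
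\[
Q_t(c\one_S)=c^2\alpha_t(S)-pc\,\beta_t(S)\le\alpha_t(S)^++3|\beta_t(S)| .
\]

By \eqref{e.force}, the maximizers of $Q_t$ are the aligned trees with values $\pm1$ on the pieces and $0$ elsewhere. Their predicted decrease is $2mw_t$, and they are admissible by \eqref{e.slack}. Their actual decrease is also $2mw_t$, because the loss falls from $1$ to $0$ at each bait of frame $t$ and stays equal to $1/2$ on the core. So $\rho_1=1$, the step is accepted, and the induction continues.

At every iteration the gradient has absolute value $p>2$ on the whole core. Thus $\cS(F_t)\ge p/\mu(\Omega)>0$ for all $t$.
\end{proof}

\section{Conclusions and Future Work}

Additive boosting with near-optimal trees of fixed size can minimize every Lipschitz loss. The trees must be able to isolate a box. With two or more features, greedy selection alone does not suffice: in our examples neither exact line search nor exact Hessians help. A threshold on the ratio of the decrease to the mean absolute step restores convergence exactly when $\sum_t\eta_t/(t\log t)$ diverges. The series appears because the errors can be rearranged about $\log\log T$ times in $T$ iterations, and each rearrangement costs about the current threshold.

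Several questions remain. We prove no rate of convergence, and our arguments use doubly exponential time scales. The counterexamples use a singular distribution and full steps, so it is open whether similar ones exist for uniformly distributed inputs or with a learning rate. The exponent $1/6$ in Theorem~\ref{thm.sample} has not been optimized. Finally, it would be useful to know how much of the positive theory survives when trees are grown top-down.

\appendix
\section{Related Theory}\label{appd}

\subsection{Existing theoretical results}

Boxes pick out at most $(n+1)^{2d}$ subsets of $n$ points. This gives two standard bounds. The first is the Vapnik--Chervonenkis inequality \citep[Theorem~12.5]{devroye1996}. The second follows from symmetrization, the contraction principle \citep[Theorem~4.12]{ledoux1991}, and the invariance of Rademacher averages under absolutely convex hulls \citep{bartlett2002}.

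\begin{theorem}[Uniform deviation on boxes]\label{thm.vc}
For a fixed Borel set $E\subseteq\R^d$ and $\epsilon>0$, the probability that some box $S$ has $|P_n(X\in S\cap E)-P(X\in S\cap E)|>\epsilon$ is at most $8(n+1)^{2d}e^{-n\epsilon^2/32}$.
\end{theorem}

\begin{theorem}[Uniform deviation on ensembles]\label{thm.rad}
Let $\mathcal F_R$ consist of the finite sums $\sum_ic_i\one_{S_i}$ over boxes with $\sum_i|c_i|\le R$. There is a constant $C_d$ such that, for every problem,
\[
\E\sup_{F\in\mathcal F_R}\big|\cL_n(F)-\cL_n(0)-\cL(F)+\cL(0)\big|\le C_d\,\Lambda R\sqrt{\log(n+1)/n}.
\]
\end{theorem}

\subsection{Lemmas proved in this paper}

\begin{lemma}[Quiet periods]\label{l.quiet}
Assume \eqref{e.star}. Let $L_t\ge0$ be non-increasing and let $s_j=2^{(d+2)^j}$. Then
\[
\liminf_{j\to\infty}\ \frac{L_{s_j}-L_{s_{j+1}}+j^{-2}}{\eta_{s_{j+1}}}=0 .
\]
\end{lemma}

\begin{proof}
Comparison with an integral gives $\sum_{s_j<t\le s_{j+1}}\eta_t/(t\log t)\le\eta_{s_j}\log(d+2)$. So the denominators have infinite sum. The numerators have finite sum.
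\end{proof}

\begin{lemma}[Approximation on grids]\label{l.approx}\
\begin{enumerate}[(a)]
\item For every problem, $\cL^*$ is the infimum of $\cL$ over grid functions.
\item For every smooth problem and $\epsilon>0$, there is a grid with the following property. If $F$ is constant on the cells $S$ of a finer grid, then
\[
\cS(F)\le\epsilon+\sum_S\Big(\big|\E[\one_S(X)\,l'(Y,F(X))]\big|+\big(\E[\one_S(X)\,l''(Y,F(X))]\big)^-\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Finite unions of boxes form an algebra that generates the Borel sets. So grid functions are dense in $L^1$.

(a) If $\cL(F)<\infty$, then $\cL(F\one_{\{|F|\le R\}})\to\cL(F)$ as $R\to\infty$, by dominated convergence. Since $\cL$ is Lipschitz on $L^1$, the claim follows from density.

(b) Put $\theta=\epsilon/(12\Lambda)$. Choose disjoint nonempty Borel sets $\mathcal Y_1,\dots,\mathcal Y_q\subseteq\mathcal Y$ of diameter at most $\theta$, whose union contains $Y$ with probability at least $1-\theta$. Pick $y_i\in\mathcal Y_i$. Approximate each $P(Y\in\mathcal Y_i\mid X)$ within $\theta/q$ in $L^1$ by a grid function $\pi_i$, all on one grid.

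For any $F$, the function $\tilde g(x)=\sum_i\pi_i(x)\,l'(y_i,F(x))$ is within $3\Lambda\theta$ of $\E[l'(Y,F(X))\mid X=x]$ in $L^1$. If $F$ is constant on the cells of a finer grid, then so is $\tilde g$, and $\|\tilde g\|=\sum_S|\E[\one_S\tilde g]|$. The first term of $\cS(F)$ therefore exceeds the corresponding sum by at most $6\Lambda\theta$. The same argument applies to $l''$ and the negative part.
\end{proof}

\begin{lemma}[Properties of the frames]\label{l.frames}
The construction of Section~\ref{s.counter} has the following properties.
\begin{enumerate}[(a)]
\item On each axis, the windows of all frames are pairwise disjoint and do not meet $C$.
\item The pieces of frame $t$ meet $\Omega$ exactly in the baits of that frame and its strip.
\item If $k$ is large, then $3J|\beta_t(S)|\le w_t/2$ for all $t$ and all boxes $S$.
\item $\sum_tw_t\to0$ as $k\to\infty$.
\item For fixed large $k$, there is $c>0$ such that $\kappa_t\ge c\,t^{-51/20}$ for all $t$.
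\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, let $t$ be in an odd phase $j$, and let $h=3^{-k_j}$.

(a) The gaps of $C$ next to $I_t$ have length at least $h$. So the points of a side window are at distance between $h/4$ and $h/3$ from $C$, and their nearest point of $C$ is the adjacent endpoint of $I_t$. Side windows of different levels have disjoint ranges of distances. Those of the same level have different nearest points. All side windows lie in $(-1,2)$. The end windows lie outside $[-2,2]$ and are disjoint by construction.

(b) We have $\tilde I_t\cap C=I_t\cap C$, and only the first piece meets the core. It remains to exclude the atoms of a frame $s\ne t$.

If $s$ is in an even phase, its atoms have $|x_1|>2$. If $s>t$ is in an odd phase, its end windows lie outside the $x_2$-range of the first piece, and below $3+\frac1{t+1}$. So they miss all the pieces.

If $s<t$ is in an odd phase, its side windows miss $\tilde I_t$. Indeed, every point of $\tilde I_t$ is within $h/4$ of $C$, whereas side windows of earlier phases are at distance at least $3h/4$ from $C$. The side windows of other frames in the same phase are at distance at least $2h/3$ from $I_t$.

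(c) The function $U_{t-1}$ equals $e_{k_j}$ to the left of some point and $e_{k_{j-2}}$ to the right of it. By \eqref{e.disc} and $k_{j-1}+k_{j-2}\ge\frac{10}9(k_j-1)$,
\[
|\beta_t(S)|\le2\cdot2^{-k_{j-2}}\cdot2^{-k_{j-1}}\le5\cdot2^{-10k_j/9}.
\]
The last iteration $t_j$ of phase $j$ satisfies $2^{k_j-1}\le t_j<2^{k_j}$. Hence $w_t\ge2^{-21k_j/20}$. The claim follows from $10/9>21/20$.

(d) Phase $1$ contributes $(2t_1)^{-1}\sum_{t\le t_1}\xi_t$, which tends to zero as $k\to\infty$ because $\xi_t\to0$. Phase $j+1$ contributes at most $\xi_{t_j}$. For large $k$ the ranges $(t_j^{3/4},t_j]$ are disjoint, and the sum of $1/(t\log t)$ over each of them is at least $1/4$, because $\log(4/3)>1/4$. Therefore
\[
\sum_{j\ge1}\xi_{t_j}\le4\sum_{t>t_1^{3/4}}\frac{\xi_t}{t\log t}.
\]
Since \eqref{e.star} fails, the right side is the tail of a convergent series.

(e) We have $\kappa_t\ge2^{-k_j}\big(t^{-1/20}-(t+1)^{-1/20}\big)\ge2^{-k_j}(t+1)^{-21/20}/20$. For $j\ge2$, the bounds $t\ge2^{k_{j-1}-1}$ and $k_j\le\frac32k_{j-1}+1$ give $2^{k_j}\le2(2t)^{3/2}$. Phase $1$ affects only the constant.
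\end{proof}

\begin{lemma}[Forcing]\label{l.force}
If $k$ is large, then for every $t$ each tree in $\cT_J$ is aligned at time $t$ or satisfies \eqref{e.force}.
\end{lemma}

\begin{proof}
Let $t$ be in an odd phase, and let $\Psi$ denote the left side of \eqref{e.force}. By Lemma~\ref{l.frames}(c), the terms with $\beta_t$ contribute at most $w_t/2$ to $\Psi$.

Say that a cut $x_i\le\theta$ \emph{hits} a window $[u,v]$ on the $x_i$-axis if $u\le\theta<v$. By Lemma~\ref{l.frames}(a), each cut hits at most one window. Suppose that $a_s\le2$ side windows and $b_s\le m$ end windows of frame $s$ are hit. Then $\sum_s(a_s+b_s)\le m+2$.

Call a bait \emph{captured} if its leaf contains none of its guards. A bait and its three guards contribute positively to $\alpha_t(S)$ only if the bait is captured, lies in $S$, and belongs to a frame $s\ge t$. The contribution is then $w_s\le w_t$. Two of the guards differ from the bait in one coordinate only, so capture requires both windows of the bait to be hit. Hence
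\[
\sum_S\alpha_t(S)^+\le\sum_{s\ge t}a_sb_sw_s .
\]

\emph{Case 1: no frame has all its windows hit.} If $\sum_sa_s\ge3$, then $\sum_sb_s\le m-1$. If $\sum_sa_s\le2$, then either one frame has $a_s=2$ and $b_s\le m-1$, or $\sum_sa_sb_s\le m$. In each case $\sum_sa_sb_s\le2m-2$. So $\Psi\le(2m-\frac32)w_t$, which implies \eqref{e.force}.

\emph{Case 2: all windows of a frame $s$ are hit.} This uses all $J-1$ cuts, so no bait of another frame is captured. If $s<t$, then $\Psi\le w_t/2$. If $s$ is in a later phase than $t$, then $\Psi\le(m+\frac12)w_t$. Both bounds imply \eqref{e.force}, since $m\ge2$.

Otherwise $s\ge t$ is in the same phase as $t$. Then the $x_2$-range of each leaf either contains $[0,1]$ or misses it. Since $V_{t-1}$ has mean zero, $\beta_t$ vanishes on every leaf. If $s>t$, then $\Psi\le2mw_{t+1}$. If $s=t$ and some bait of this frame is not captured, then $\Psi\le(2m-1)w_t$. Again \eqref{e.force} holds.

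Finally, suppose that $s=t$ and all its baits are captured. Extend the cuts to full lines. They form a grid of $3(m+1)$ cells, and each leaf is a box made of such cells. No point of $\Omega$ has a coordinate strictly inside a window, so each piece coincides on $\Omega$ with one cell. Every cell that shares an edge with it contains a guard of one of its baits. Thus the cell of each piece is a leaf.

Every cell contains an atom of frame $t$. So each remaining leaf contains a guard of frame $t$, and no bait of that frame. The other frames contribute nothing positive, so $\alpha_t\le-w_t$ on this leaf. The tree is therefore aligned.
\end{proof}

\end{document}
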